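# Sensor Selection for Many Binary Detection Problems: Tight Approximation Guarantees for the Probability of Error

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the selection of one set of sensors to serve many binary detection problems, with finite-valued measurements that are conditionally independent given each hidden variable. We prove polynomial-time guarantees for the total Bayes error itself and show that they are tight when the number of problems is part of the input. If priors and costs are balanced, an algorithm attains a fraction $1/2-\epsilon$ of the optimal error reduction, and attaining $1/2+\epsilon$ is NP-hard. For arbitrary priors and costs, it attains $1/3-\epsilon$ of the optimal advantage over random guessing. A second algorithm, also for arbitrary priors and costs, multiplies the budget by $1/\epsilon+O(\log(1/\delta))$. Its error is within a factor $1/(1-\epsilon)$ of the optimum plus $\delta$ times the error with no sensors. The constant $1/3$ and, for small $\delta$, the term $1/\epsilon$ are optimal unless P = NP. These last two lower bounds use quotas on groups of sensors, and they extend to a single budget under the Small-Set Expansion hypothesis.**

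## I. Introduction

A detector that can afford only a few of the available sensors should use those that make its decisions most reliable. The probability of error is neither submodular nor supermodular in the set of sensors, so it is customary to optimize a more convenient quantity.

Hespanha and Garagić [12] bound the probability of error in terms of a submodular Kullback–Leibler (KL) criterion, which they maximize greedily. Their guarantee concerns that criterion. It does not say how the resulting error compares with the smallest achievable error.

This paper determines how well that smallest error can be approached in polynomial time. We work in the setting suggested by the motivating application of [12], the detection of illegal fishing. One satellite image reports on every vessel in its field of view, so a single selection must serve many binary decisions. We call these decisions *targets* and seek to minimize the sum of their Bayes errors (see Section II). The problem in [12] is the case of one target.

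A Fourier representation of the error gives a submodular function that is within a factor two of the error reduction when priors and costs are balanced. No submodular function has a better worst-case factor (see Section III). Maximizing such a function would normally lose a further factor $1-1/e$. We show that this second loss can be avoided. This gives the ratio $1/2$ for balanced targets and, for arbitrary priors, the ratio $1/3$ for the advantage over random guessing (see Section IV).

When the events of interest are rare, one needs a guarantee that compares the error directly with its optimal value. We show that a budget about $1/\epsilon$ times larger gives relative error about $\epsilon$, up to a small additive term. The budget factor does not depend on the priors, the costs, or the numbers of sensors and targets (see Section V). Matching hardness results are proved in Section VI, and Section VII returns to the monitoring of vessels.

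### A. Related Work

Mutual information is submodular for conditionally independent measurements [14], and the criterion of [12] differs from it by a constant. It has also been used to select common features for many labels [20]. Selection based on error exponents is studied in [6]. The decision-theoretic value of information is #P-hard to evaluate even in naive Bayes models [15].

The closest result is due to Chen, Esfandiari, Fu, Mirrokni and Yu [5]. Using Bochner's theorem, they prove that the total variation distance between $P\times Q$ and $Q\times P$, which measures the area under the ROC curve, is submodular in the set of coordinates of two product distributions $P,Q$. This distance is within a factor two of the distance between $P$ and $Q$. Their theorem therefore implies the ratio $(1-1/e)/2\approx0.316$ for balanced targets, which is the best we know from earlier work. We borrow their swapped pair of distributions. Constant-factor formulas for the distance between product distributions appear in [2, 19]. We know of no earlier counterpart of Theorem 2 or of the thresholds in Theorem 3.

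Several of our tools come from elsewhere. Pipage rounding is from [1], and the concave exponential relaxation of coverage functions is from [9]. The Chernoff bound [7] is used with an exponent adapted to the prior, as in [16]. Conditioning on the large coordinates of a fractional solution follows the idea of knapsack-cover inequalities [4], and grouping outcomes by likelihood ratio is used in [11]. Our reductions build on [10, 13, 17], and smoothness plays a similar role in [3].

## II. Problem Formulation

There are $N$ targets $v$, each with a hidden variable $\theta_v\in\{0,1\}$, and a set of sensors $\mathcal L:=\{1,\dots,L\}$. Sensor $\ell$ provides for each target a measurement $y_{v\ell}$ in a finite alphabet. Its distribution is $P_{v\ell}$ if $\theta_v=0$ and $Q_{v\ell}$ if $\theta_v=1$. A sensor that does not see $v$ has $P_{v\ell}=Q_{v\ell}$.

As in [12], the measurements of a target are conditionally independent given $\theta_v$. A set $X\subset\mathcal L$ therefore produces product distributions $P_{vX}$ and $Q_{vX}$. Each $\theta_v$ is estimated from its own measurements, which is optimal when the targets are mutually independent.

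Let $A_v,B_v$ be the costs of a false alarm and of a miss. Define $a_v:=A_v\mathrm P(\theta_v=0)$ and $b_v:=B_v\mathrm P(\theta_v=1)$, both assumed positive. The optimal detectors have total cost

$$J(X):=\sum_vJ_v(X),\qquad J_v(X):=\sum_y\min\{a_vP_{vX}(y),\,b_vQ_{vX}(y)\}.\tag{1}$$

This function is nonincreasing in $X$, and $J(\varnothing)=\sum_v\min\{a_v,b_v\}$.

The sensors are partitioned into groups $\mathcal L_j$ with integer *quotas* $K_j\ge1$. For a positive integer $\beta$, a set $X$ is *$\beta$-feasible* if $|X\cap\mathcal L_j|\le\beta K_j$ for all $j$. It is *feasible* if this holds with $\beta=1$. A *single budget* means that there is only one group. No sensor can be used twice. We write

$$J^*:=\min\{J(X):X\text{ feasible}\}.$$

Guessing $\theta_v$ with a fair coin costs $w_v:=(a_v+b_v)/2$. The *advantage* of $X$ over random guessing is

$$W(X):=\sum_v\big(w_v-J_v(X)\big)=\frac12\sum_v\|a_vP_{vX}-b_vQ_{vX}\|_1,$$

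and $W^*$ is its maximum over feasible sets. The targets are *balanced* if $a_v=b_v$ for every $v$. In that case $W(X)=J(\varnothing)-J(X)$ is the reduction in error.

All data are rational numbers written in binary. Logarithms are natural, $r_+:=\max\{r,0\}$, and $1_X$ is the indicator vector of $X$. We also use the polytope

$$\mathcal P:=\Big\{x\in[0,1]^L:\sum_{\ell\in\mathcal L_j}x_\ell\le K_j\text{ for all }j\Big\}.$$

*Remark 1 (The KL criterion):* Even exact maximization of mutual information guarantees no constant fraction of $W^*$. Take one target with a uniform prior and equal costs, and a budget of one sensor. The first sensor reports $\theta$ correctly with probability $(1+\tau)/2$ and carries information at most $\tau^2$. The second reveals $\theta$ with probability $2\tau^2$ and is otherwise silent, so it carries information $2\tau^2\log2>\tau^2$. The second sensor is selected, but its advantage is only $2\tau$ times that of the first. □

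## III. Bounds on the Probability of Error

Let $t$ be a Cauchy random variable with density $1/\big(2\pi(t^2+1/4)\big)$, so that $\mathrm E[e^{itr}]=e^{-|r|/2}$. Define

$$H_{v\ell}(t):=\sum_yP_{v\ell}(y)^{\frac12-it}\,Q_{v\ell}(y)^{\frac12+it},\qquad d_{v\ell}(t):=1-|H_{v\ell}(t)|\in[0,1],$$

where terms with $P_{v\ell}(y)Q_{v\ell}(y)=0$ are omitted.

*Lemma 1:* For every target $v$ and every $X\subset\mathcal L$,

$$\min\{a_v,b_v\}\,\mathrm E\Big[\Big(1-\sum_{\ell\in X}d_{v\ell}\Big)_+^2\Big]\le J_v(X)\le\sqrt{a_vb_v}\;\mathrm E\Big[\prod_{\ell\in X}(1-d_{v\ell})\Big].\tag{2}$$

□

*Proof.* We drop the index $v$. For $p,q>0$,

$$\min\{p,q\}=\sqrt{pq}\,e^{-|\log(q/p)|/2}=\mathrm E\big[p^{\frac12-it}q^{\frac12+it}\big].$$

Substituting this into (1) and using conditional independence gives

$$J_v(X)=\sqrt{ab}\;\mathrm E\Big[(b/a)^{it}\prod_{\ell\in X}H_\ell(t)\Big].$$

Taking absolute values proves the upper bound.

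Exchanging $P$ and $Q$ conjugates $H$, and a sum of minima is at most the minimum of the sums. Hence

$$\sum_y\min\{P_X(y),Q_X(y)\}\ge\sum_{y,y'}\min\{P_X(y)Q_X(y'),\,Q_X(y)P_X(y')\}=\mathrm E\Big[\prod_{\ell\in X}(1-d_\ell)^2\Big].$$

The cost $J_v(X)$ is at least $\min\{a,b\}$ times the left-hand side. The lower bound now follows from $\prod(1-d_\ell)\ge(1-\sum d_\ell)_+$. ∎

Define a set function $g$ and a function $G$ on $[0,1]^L$ by

$$g(X):=\sum_vw_v\,\mathrm E\Big[1-\prod_{\ell\in X}(1-d_{v\ell})\Big],\qquad G(x):=\sum_vw_v\,\mathrm E\Big[1-e^{-\sum_\ell x_\ell d_{v\ell}}\Big].$$

The function $g$ is a weighted coverage function, hence monotone and submodular. The function $G$ is concave, and $G(1_X)\le g(X)$.

*Proposition 1:* For arbitrary priors and costs, and every $X\subset\mathcal L$,

$$W(X)\ge g(X),\qquad J(\varnothing)-J(X)\le2G(1_X).\tag{3}$$

In particular, balanced targets satisfy $G(1_X)\le g(X)\le W(X)\le2G(1_X)$. □

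*Proof.* The first inequality follows from the upper bound in (2) and $\sqrt{a_vb_v}\le w_v$. The second follows from the lower bound in (2), from $\min\{a_v,b_v\}\le w_v$, and from

$$1-(1-D)_+^2\le2(1-e^{-D}),\qquad D\ge0.\tag{4}$$

For $D\le1$, (4) is the inequality $e^{-D}\le1-D+D^2/2$. For $D>1$ it follows by monotonicity. ∎

*Remark 2 (The factor two is optimal):* A *one-sided sensor of type $j\in\{0,1\}$* fires with probability $p$ if $\theta=j$ and never fires otherwise. Take one target with $a=b=1$. Any firing reveals $\theta$, so a set with $k_0$ and $k_1$ sensors of the two types has

$$W(X)=1-(1-p)^{\max\{k_0,k_1\}}.\tag{5}$$

Suppose that $f$ is submodular and $f\le W\le Cf$. Let $\ell$ have type 0, and let $Y$ consist of $n$ sensors of type 1. Then

$$\frac{1-(1-p)^n}{C}\le f(Y\cup\{\ell\})\le f(\{\ell\})+\sum_{\ell'\in Y}\big(f(\{\ell,\ell'\})-f(\{\ell\})\big)\le p+np\Big(1-\frac1C\Big).$$

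Dividing by $np$, and letting $p\to0$ and then $n\to\infty$, gives $C\ge2$. □

## IV. Selection Within the Budget

The second inequality in (3) holds for $G$, although $G$ is smaller than $g$. This matters because $G$ can be maximized to any accuracy, and its maximizer can be rounded without loss.

*Algorithm 1 (Concave relaxation):* Given $\epsilon\in(0,1/2)$, set $\eta:=\epsilon/(3N)$.

1) Replace each random vector $(d_{v\ell})_{\ell\in\mathcal L}$ by the finitely supported approximation of Lemma 3 below, with accuracy $\eta$. Call the resulting functions $\hat g$ and $\hat G$.
2) Find $x\in\mathcal P$ with $\hat G(x)\ge(1-\eta)\max_{\mathcal P}\hat G$.
3) Use Lemma 2 below to return a feasible set $X$ with $\hat g(X)\ge\hat G(x)$.

*Theorem 1:* Algorithm 1 is deterministic and runs in time polynomial in the input size and $1/\epsilon$. Its output satisfies

$$W(X)\ge\big(\tfrac12-\epsilon\big)\big(J(\varnothing)-J^*\big).\tag{6}$$

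Consequently, $W(X)\ge(\frac12-\epsilon)W^*$ for balanced targets, and $W(X)\ge(\frac13-\epsilon)W^*$ for arbitrary priors and costs. □

### A. Proof of Theorem 1

We say that $\Phi$ has *product form* if it is a nonnegative combination, or an integral, of functions $z\mapsto\prod_\ell(1-z_\ell u_\ell)$ with $u\in[0,1]^L$. The first lemma is pipage rounding [1].

*Lemma 2:* Let $\Phi$ have product form, with an explicit finite list of rational terms. Let $z\in[0,1]^L$ be rational, with $\sum_{\ell\in\mathcal L_j}z_\ell\le\beta K_j$ for all $j$. One can find in polynomial time a $\beta$-feasible set $X\supset\{\ell:z_\ell=1\}$ with $\Phi(1_X)\le\Phi(z)$. □

*Proof.* Suppose that a group has two fractional coordinates $\ell,\ell'$. If we add $\lambda$ to one and subtract $\lambda$ from the other, $\Phi$ becomes a quadratic in $\lambda$ with nonpositive leading coefficient. We can therefore move until one of the two coordinates is integral, without increasing $\Phi$.

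When a group has only one fractional coordinate, round it up. This does not increase $\Phi$, and it respects the quota because $\beta K_j$ is an integer. Integral coordinates never change. ∎

*Lemma 3:* Fix a target, and let $\Delta:=\frac12\max_\ell\|P_\ell-Q_\ell\|_1$. In time polynomial in the input size and $1/\eta$, one can construct a finitely supported random vector $\hat d\in[0,1]^L$, with rational values and probabilities, that can be coupled with $d(t)$ so that $\mathrm E\|\hat d-d(t)\|_1\le\eta\Delta$. □

*Proof.* If $\Delta=0$, then $d=0$. Otherwise, each $d_\ell$ is even in $t$, and it is $2\Delta$-Lipschitz because $\sqrt{pq}\,|\log(q/p)|\le|p-q|$.

For $\xi\in(0,1)$, put $M:=1/(\xi\Delta)$. Round $|t|$ down to the grid consisting of $0$ and the points $\xi(1+\xi)^k\le M$, $k\ge0$. When $|t|\le M$, this moves $|t|$ by at most $\xi(1+|t|)$. The expected error in each coordinate is therefore at most

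$$2\Delta\xi\,\mathrm E\big[(1+|t|)1_{|t|\le M}\big]+\mathrm P(|t|>M)=O\big(\Delta\xi\log(2M)\big).$$

Since $\log(1/\Delta)$ is polynomial in the input size, an inverse polynomial $\xi$ makes this at most $\eta\Delta/(2L)$. The grid has $O(\xi^{-1}\log(2M/\xi))$ points. The values of $d$ on the grid and the probabilities of the cells are given by elementary functions. Computing them to polynomially many bits adds an error of at most $\eta\Delta/2$. ∎

*Proof of Theorem 1.* Let $G^*:=\max_{\mathcal P}G$. Apply (2) and (4) to a singleton with $a=b=1$. This gives $\Delta_v\le2\max_\ell\mathrm E[1-e^{-d_{v\ell}}]$. Singletons are feasible, so $w_v\Delta_v\le2G^*$. The integrands in $g$ and $G$ are 1-Lipschitz in $d$ for the 1-norm. By Lemma 3, Step 1 therefore changes both functions by at most $2N\eta G^*$.

Since $d\le2(1-e^{-d})$ on $[0,1]$, every partial derivative of $\hat G$ lies between $0$ and $2\max_\ell\hat G(1_{\{\ell\}})$. Projected gradient ascent thus performs Step 2 in $O(L^2/\eta^2)$ iterations.

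For Step 3, apply Lemma 2 with $\beta=1$ to $\Phi(z):=\sum_vw_v\mathrm E\prod_\ell(1-z_\ell\hat d_{v\ell})$. Using $1-r\le e^{-r}$,

$$\hat g(X)=\sum_vw_v-\Phi(1_X)\ge\sum_vw_v-\Phi(x)\ge\hat G(x).$$

It follows that

$$W(X)\ge g(X)\ge(1-5N\eta)G^*\ge(1-2\epsilon)G^*.$$

By (3), $2G^*\ge J(\varnothing)-J^*$, which proves (6).

Finally, $W^*=W(\varnothing)+J(\varnothing)-J^*$. For balanced targets, $W(\varnothing)=0$. In general, $W(\varnothing)\le W(X)$, and so (6) gives $W(X)\ge\frac{1/2-\epsilon}{3/2-\epsilon}W^*\ge(\frac13-\epsilon)W^*$. ∎

## V. Selection With an Enlarged Budget

When the priors are very skewed, most of the advantage over a coin is available with no sensors, and Theorem 1 says little. The following result compares the errors directly.

*Theorem 2:* Let $\epsilon,\delta\in(0,1/2]$ be rational, let $\Lambda:=\lceil\log(2/\delta)\rceil$, and let $\beta$ be an integer with

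$$\beta\ge\frac1\epsilon+12\Lambda.\tag{7}$$

For arbitrary priors and costs, Algorithm 2 below returns a $\beta$-feasible set $X$ with

$$(1-\epsilon)J(X)\le J^*+\delta J(\varnothing).\tag{8}$$

The algorithm is deterministic and runs in time polynomial in the input size, $\beta$ and $1/\delta$. □

The algorithm rests on two lemmas. The first gives a convex lower bound on the error that is nearly attained once the selection is scaled by $\beta$.

*Lemma 4:* Assume (7), fix a target $v$, and let $\mu:=\min\{a_v,b_v\}$. There are a convex function $R$ on $[0,1]^L$, with subgradient entries of magnitude at most $\beta\mu$, and a function $\Phi$ of product form, such that

$$R(1_S)\le J_v(S)\le\Phi(1_S)\qquad\forall S\subset\mathcal L,\tag{9}$$

$$(1-\epsilon)\min\{\mu,\Phi(\beta x)\}\le R(x)+\mu e^{-\Lambda}\qquad\forall x\in[0,1/\beta]^L.\tag{10}$$

Neither function depends on the coordinates $\ell$ with $P_{v\ell}=Q_{v\ell}$. □

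A coordinate above $1/\beta$ cannot be scaled by $\beta$, because sensors cannot be repeated. We select such sensors outright and condition on their measurements. The second lemma shows that this produces another problem of the form (1).

*Lemma 5:* Given $T\subset\mathcal L$ and $\eta\in(0,1)$, one can construct, in time polynomial in the input size and $1/\eta$, a set of targets for which the sensors in $T$ are uninformative and whose total cost $J^T$ satisfies

$$J^T(\varnothing)\le J(\varnothing),\qquad J(X\cup T)\le J^T(X)\le e^\eta J(X\cup T)\quad\forall X\subset\mathcal L.\tag{11}$$

□

The set $T$ depends on the fractional solution, while the relaxation depends on $T$. Online gradient descent [21] resolves this circularity.

*Algorithm 2 (Relaxation with conditioning):* Set $\eta:=\delta/12$, $M:=\lceil\beta L/\eta\rceil^2$, $\lambda:=1/(\beta J(\varnothing)\sqrt M)$ and $x^1:=0$.

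1) For each $n\in\{1,\dots,M\}$:

   a) Let $T_n:=\{\ell:x^n_\ell>1/\beta\}$. Let $R^n$ be the sum of the functions $R$ of Lemma 4 over the targets of $J^{T_n}$.

   b) Let $x^{n+1}$ be the Euclidean projection of $x^n-\lambda\nabla^n$ onto $\mathcal P$, where $\nabla^n$ is a subgradient of $R^n$ at $x^n$.

2) Pick the $n$ that minimizes $R^n(x^n)$, and set $z_\ell:=\min\{1,\beta x^n_\ell\}$.
3) For each target of $J^{T_n}$, keep whichever of the constant $\mu$ and the function $\Phi$ is smaller at $z$. Let $\Psi$ be the sum of the functions kept.
4) Return the set $X$ obtained by applying Lemma 2 to $\Psi$ and $z$.

### A. Proof of Lemma 4

After scaling and, if necessary, exchanging the hypotheses, we may assume that $a=\mu=1$ and $b=\gamma=e^c$ with $c\ge0$. We distinguish three ranges of $c$.

**Case 1: $c\le2\epsilon$.** With $D:=\sum_\ell x_\ell d_\ell(t)$, take

$$R(x):=\mathrm E[(1-D)_+^2],\qquad\Phi(z):=\sqrt\gamma\;\mathrm E\Big[\prod_\ell(1-z_\ell d_\ell)\Big].$$

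Then (9) is Lemma 1, and $R$ is convex with partial derivatives of magnitude at most 2. Since $(1-\epsilon)\sqrt\gamma\le(1-\epsilon)e^\epsilon\le1$, we have $(1-\epsilon)\Phi(\beta x)\le\mathrm E[e^{-\beta D}]$. If $D\le1/2$, then $e^{-\beta D}\le e^{-4D}\le(1-D)^2$. Otherwise $e^{-\beta D}\le e^{-\Lambda}$. This proves (10).

The remaining cases use an exponent $s\in(0,1/2]$ and the quantities

$$u_\ell:=1-\sum_yP_\ell(y)^{1-s}Q_\ell(y)^s,\qquad D(x):=\sum_\ell x_\ell u_\ell,\qquad\Phi(z):=\gamma^s\prod_\ell(1-z_\ell u_\ell).$$

The upper bound in (9) follows from $\min\{p,\gamma q\}\le p^{1-s}(\gamma q)^s$. Moreover,

$$\Phi(\beta x)\le e^{sc-\beta D(x)}.\tag{12}$$

For a set $S$, write

$$C_S:=\sum_yP_S(y)^{1-s}Q_S(y)^s=\prod_{\ell\in S}(1-u_\ell),\qquad\tau_S:=1-J_v(S)=\sum_y\big(P_S(y)-\gamma Q_S(y)\big)_+.$$

Then $D(1_S)\ge1-C_S$. To prove (10), we put $\tau:=1-R(x)\in[0,1]$. The inequality is immediate if $\tau\le\epsilon$, so we may assume $\tau>\epsilon$.

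**Case 2: $2\epsilon<c<4\epsilon\Lambda$.** Take $s=1/2$. Applying the Cauchy–Schwarz inequality to the pointwise minimum and maximum of $P_S$ and $\gamma Q_S$ gives $\gamma C_S^2\le(1-\tau_S)(\gamma+\tau_S)$. Therefore

$$D(1_S)\ge\frac{1-C_S^2}2\ge\varphi(\tau_S),\qquad\varphi(r):=\frac12\Big(\big(1-\tfrac1\gamma\big)r+\tfrac1\gamma r^2\Big).$$

On $[0,\infty)$, $\varphi$ is increasing and convex, so its inverse is concave. Hence $R(x):=\big(1-\varphi^{-1}(D(x))\big)_+$ is convex and satisfies (9). Since $1-1/\gamma\ge c/(1+c)$, its subgradient entries have magnitude at most $1/\varphi'(0)\le2+2/c\le\beta$.

We have $D(x)\ge\varphi(\tau)$, and $\varphi(\tau)$ is at least each of $c\tau/(2+2c)$ and $\tau^2/2$. By (7), $\beta\ge(1+c)/\epsilon+8\Lambda$. Thus

$$\beta D(x)-\frac c2\ge\frac c{2\epsilon}(\tau-\epsilon)+4\Lambda\tau^2\ge\tau-\epsilon+4\Lambda\tau^2.$$

By (12), $(1-\epsilon)\Phi(\beta x)\le e^{-\tau-4\Lambda\tau^2}$. For $\tau\le1/2$, this is at most $e^{-\tau-\tau^2}\le1-\tau$. For $\tau\ge1/2$, it is at most $e^{-\Lambda}$. This proves (10).

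**Case 3: $c\ge4\epsilon\Lambda$.** Put $\sigma:=2\epsilon\Lambda$, $s:=\sigma/c\le1/2$ and $\kappa:=(1-e^{-2\sigma})/2$. We claim that

$$r^s\le1-s+sr-\kappa(1-\gamma r)_+\qquad\forall r\ge0.\tag{13}$$

For $\gamma r\ge1$, this follows from the concavity of $r^s$. For $\gamma r<1$, the right-hand side equals

$$(1-s)\Big(1-\frac\kappa{1-s}\Big)+s\Big(1+\frac{\kappa\gamma}s\Big)r\ \ge\ \Big(1-\frac\kappa{1-s}\Big)^{1-s}\Big(1+\frac{\kappa\gamma}s\Big)^sr^s,$$

where we used the weighted inequality of arithmetic and geometric means.

The function $m\mapsto(1-\kappa/m)^m$ is increasing for $m>\kappa$. The first factor is therefore at least $(1-2\kappa)^{1/2}=\gamma^{-s}$. Since $2s\le1$, concavity gives $\kappa/s=(1-e^{-2sc})/(2s)\ge1-1/\gamma$. The second factor is therefore at least $\gamma^s$, which proves (13).

Set $r=Q_S(y)/P_S(y)$ in (13), multiply by $P_S(y)$, and sum over the $y$ with $P_S(y)>0$. This gives $C_S\le1-\kappa\tau_S$. The convex function $R(x):=(1-D(x)/\kappa)_+$ thus satisfies (9).

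We have $\kappa\ge\sigma/(1+2\sigma)$ and, by (7), $\beta\ge(1+2\sigma)/\epsilon$. Hence $\beta\kappa\ge2\Lambda$. In particular $1/\kappa\le\beta$, which bounds the subgradients. Since $D(x)\ge\kappa\tau$, (12) gives

$$(1-\epsilon)\Phi(\beta x)\le(1-\epsilon)e^{-2\Lambda(\tau-\epsilon)}.$$

The right-hand side is convex in $\tau$, and it is at most $1-\tau+e^{-\Lambda}$ at both $\tau=\epsilon$ and $\tau=1$. The same bound therefore holds on $[\epsilon,1]$, which proves (10). ∎

### B. Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.* Fix a target. Outcomes $y_T$ with $P_T(y_T)Q_T(y_T)=0$ contribute nothing to $J(X\cup T)$, so we discard them.

For $\ell\in T$, let $k_\ell(y_\ell)$ be an integer within distance one of $(2L/\eta)\log\big(Q_\ell(y_\ell)/P_\ell(y_\ell)\big)$. Group the outcomes $y_T$ by the value of $k=\sum_{\ell\in T}k_\ell(y_\ell)$. There are polynomially many classes, and their probabilities $P[k]$ and $Q[k]$ can be computed exactly by convolution. For each nonempty class, create a target with weights $aP[k]$ and $bQ[k]$. The sensors outside $T$ keep their distributions, and those in $T$ become uninformative.

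Merging outcomes cannot decrease a sum of minima. This gives both $J(X\cup T)\le J^T(X)$ and $J^T(\varnothing)\le J(\varnothing)$.

Likelihood ratios within a class differ by a factor of at most $e^\eta$. For $y_T$ in class $k$ and any $p,q\ge0$, we therefore have

$$\min\{aP_T(y_T)p,\ bQ_T(y_T)q\}\ge e^{-\eta}\,\frac{P_T(y_T)}{P[k]}\,\min\{aP[k]p,\ bQ[k]q\}.$$

Let $p,q$ be the probabilities of an outcome of the sensors in $X\setminus T$. Summing over all outcomes and targets gives the remaining inequality in (11). ∎

*Proof of Theorem 2.* Let $S$ be an optimal feasible set. By (9) and (11), for every $n$,

$$R^n(1_S)\le J^{T_n}(S)\le e^\eta J^*\le J^*+2\eta J(\varnothing).$$

Also, $\|\nabla^n\|_2^2\le L\beta^2J(\varnothing)^2$. Since $R^n$ is convex and projections are nonexpansive,

$$R^n(x^n)-R^n(1_S)\le\frac{\|x^n-1_S\|_2^2-\|x^{n+1}-1_S\|_2^2}{2\lambda}+\frac\lambda2L\beta^2J(\varnothing)^2.$$

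The average of the right-hand side over $n$ is at most $\beta LJ(\varnothing)/\sqrt M\le\eta J(\varnothing)$. The index chosen in Step 2 thus satisfies

$$R^n(x^n)\le J^*+3\eta J(\varnothing).$$

By Lemma 2, the output $X$ is $\beta$-feasible and contains $T_n$. Both $\mu$ and $\Phi(1_X)$ are upper bounds on the cost of a target. Hence

$$J(X)\le J^{T_n}(X)\le\Psi(1_X)\le\Psi(z).$$

The functions $R,\Phi$ of the targets of $J^{T_n}$ ignore the coordinates in $T_n$, and all other coordinates of $x^n$ are at most $1/\beta$. We can therefore sum (10) over these targets to obtain

$$(1-\epsilon)J(X)\le R^n(x^n)+e^{-\Lambda}J(\varnothing)\le J^*+\tfrac34\delta J(\varnothing).$$

The remaining $\delta J(\varnothing)/4$ covers finite precision. For each target, replace $c$ by a nearby rational $\hat c\ge0$. This makes the case distinction exact and changes the target's cost by a factor of at most $e^{|c-\hat c|}$. Replace $u$ by a rational approximation, or, in Case 1, replace $d$ using Lemma 3. The functions $R$ and $\Phi$ keep their form and change by at most $(\beta+e^\Lambda)\mu$ times the expected 1-norm of the perturbation. The weights $\mu$ sum to at most $J(\varnothing)$. Inverse polynomial accuracy therefore suffices, both here and in the gradient steps. ∎

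## VI. Hardness of Approximation

For a multigraph, let $e(S,T)$ be the sum of the adjacency matrix over $S\times T$. The *Small-Set Expansion (SSE) hypothesis* [17] states that for every $\zeta>0$ there is an $\alpha>0$ such that the following two cases are NP-hard to distinguish, for a regular multigraph with $n$ vertices and degree $h$:

- *Yes:* some set $S$ of $\alpha n$ vertices has $e(S,S)\ge(1-\zeta)h|S|$.
- *No:* every set $S$ of $\alpha n$ vertices has $e(S,S)\le\zeta h|S|$.

Only part (d) of the next theorem uses this hypothesis.

*Theorem 3:* Fix $\epsilon,\delta>0$ and a positive integer $\beta$. When the number of targets is part of the input, the following hold even for binary measurements.

(a) It is NP-hard to find a feasible set with $W(X)\ge(\frac12+\epsilon)W^*$, even for balanced targets and a single budget.

(b) With quotas and arbitrary priors and costs, it is NP-hard to find a feasible set with $W(X)\ge(\frac13+\epsilon)W^*$. It is also NP-hard to find one with $J(\varnothing)-J(X)\ge\epsilon\,(J(\varnothing)-J^*)$.

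(c) With quotas and arbitrary priors and costs, if $\beta<1/(\epsilon+\delta)$, it is NP-hard to find a $\beta$-feasible set satisfying (8).

(d) Under the SSE hypothesis, (b) holds for a single budget. So does (c), provided that $\beta<1/(\epsilon+\delta)-1$. □

*Remark 3 (Both terms in (7) are needed):* For $\delta=\epsilon^2$, Theorems 2 and 3(c) place the smallest budget factor achievable in polynomial time between $1/\epsilon-1$ and $1/\epsilon+O(\log(1/\epsilon))$, unless P = NP.

For the logarithmic term, take balanced targets of equal weight, and let each sensor reveal a subset of the $\theta_v$ exactly. If $K$ sensors cover all targets, then (8) with $\epsilon=1/2$ and $\delta=1/(4N)$ forces $X$ to be a cover. Approximating set cover within $o(\log N)$ is NP-hard [8]. An algorithm with the running time of Theorem 2 therefore cannot have $\beta=o(\log(1/\delta))$, unless P = NP. □

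### A. Proof of Theorem 3(a)

A *label cover* instance is a biregular bipartite graph with left vertices $u\in U$, right vertices $\rho$ of degree $h$, and a map $\pi_{u\rho}:\Sigma\to\Gamma$ on each edge. A labeling satisfies an edge if $\pi_{u\rho}$ sends the label of $u$ to the label of $\rho$.

We use Khot's smooth version [13]. For every $\zeta>0$, there are constants $\Sigma$, $\Gamma$ and $h\ge1/\zeta$ for which it is NP-hard to distinguish instances where all edges can be satisfied (*yes*) from instances where no labeling satisfies more than a fraction $\zeta$ (*no*). Moreover, for every $u$ and $\sigma\ne\sigma'$, at most a fraction $\zeta$ of the neighbors $\rho$ of $u$ have $\pi_{u\rho}(\sigma)=\pi_{u\rho}(\sigma')$.

These properties can be read off the construction. Start from the gap version of 3SAT in which each variable occurs in exactly five clauses [10]. A left vertex is a sequence of $r\lceil1/\zeta\rceil$ clauses, labeled by a satisfying assignment for each clause. Its neighbors are obtained by choosing $r$ positions and replacing the clause in each by one of its variables. The maps are restrictions. Then $h=5^r$, and parallel repetition [18] gives soundness $2^{-\Omega(r)}$. Smoothness holds because any given position is replaced with probability at most $\zeta$.

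Take $\mathcal L:=U\times\Sigma$ as the set of sensors. For $X\subset\mathcal L$ and a right vertex $\rho$, define $n_\rho\in\mathbb Z^\Gamma$ by

$$n_\rho(i):=\big|\{(u,\sigma)\in X:\ u\text{ is adjacent to }\rho,\ \pi_{u\rho}(\sigma)=i\}\big|.$$

For a uniformly random $\rho$, biregularity gives $\mathrm E\|n_\rho\|_1=h|X|/|U|$. In a yes instance, a satisfying labeling gives a set with one sensor per left vertex, for which every $n_\rho$ has a single nonzero entry, equal to $h$.

*Lemma 6:* In a no instance, every $X$ with $|X|\le\beta|U|$ satisfies $\mathrm E\|n_\rho\|_2\le3\beta\zeta^{1/4}h$. □

*Proof.* Let $X_u:=\{\sigma:(u,\sigma)\in X\}$. Call $u$ *light* if $|X_u|\le\zeta^{-1/2}$ and *heavy* otherwise. Write $n_\rho=n'_\rho+n''_\rho$ for the contributions of the light and the heavy vertices.

Label each $\rho$ by a largest coordinate of $n'_\rho$. Label each light $u$ with $X_u\neq\varnothing$ by a uniformly random element of $X_u$. The expected fraction of satisfied edges is at least $\zeta^{1/2}\mathrm E\|n'_\rho\|_\infty/h$. Hence $\mathrm E\|n'_\rho\|_\infty\le\zeta^{1/2}h$, and

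$$\mathrm E\|n'_\rho\|_2\le\big(\mathrm E\|n'_\rho\|_1\;\mathrm E\|n'_\rho\|_\infty\big)^{1/2}\le\sqrt\beta\,\zeta^{1/4}h.$$

Now consider the contribution of a heavy $u$ to a random neighbor. By smoothness, its expected squared 2-norm is at most $|X_u|+\zeta|X_u|^2\le2\zeta^{1/2}|X_u|^2$. The triangle inequality and biregularity give $\mathrm E\|n''_\rho\|_2\le\sqrt2\,\zeta^{1/4}\beta h$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 3(a).* Fix a small rational $\eta>0$, and choose $\zeta$ with $3\zeta^{1/4}\le\eta$. Use the single budget $K=|U|$. Create one target for every pair $(\rho,\omega)$ with $\omega\in\{0,1\}^\Gamma$, and give each target the weights $a=b=1/N$.

If $u$ is adjacent to $\rho$, sensor $(u,\sigma)$ acts on this target as a one-sided sensor of type $\omega(\pi_{u\rho}(\sigma))$, with $p:=\eta/h$. Otherwise it never fires. By (5),

$$W(X)=\mathrm E\big[1-(1-p)^{\max\{k_0,k_1\}}\big],$$

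where the expectation is over a uniformly random target, $k_0+k_1=\|n_\rho\|_1$, and $k_0-k_1=\sum_i(-1)^{\omega(i)}n_\rho(i)$.

In a yes instance, $W^*\ge1-(1-p)^h\ge(1-\eta)ph$. In a no instance, every feasible $X$ has $\mathrm E|k_0-k_1|\le\mathrm E\|n_\rho\|_2\le\eta h$, and therefore

$$W(X)\le\frac p2\,\mathrm E\big[k_0+k_1+|k_0-k_1|\big]\le\frac{1+\eta}2\,ph.$$

The ratio of the two bounds tends to $1/2$ as $\eta\to0$. Since $W$ can be evaluated exactly on these instances, (a) follows. ∎

### B. Proof of Theorem 3(b)–(d)

A *load system* consists of a set of sensors with quotas, an integer $h$, and a random vector $(k_\ell)_{\ell\in\mathcal L}$ of nonnegative integers. Its distribution is listed explicitly, and $h$ and the $k_\ell$ are polynomially bounded. We write $k(X):=\sum_{\ell\in X}k_\ell$.

*Lemma 7:* Fix a positive integer $\beta$, a rational $q\in(0,1)$ and $\eta>0$. With $\bar q:=q$, it is NP-hard to distinguish the following cases for load systems with $h\ge1/\eta$:

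- *Yes:* some feasible $S$ has $\mathrm P\big(k(S)\ge(1-\eta)h\big)\ge\bar q-\eta$.
- *No:* every $\beta$-feasible $X$ has $\mathrm E\big[(k(X)-\beta qh)_+\big]\le\eta h$.

Under the SSE hypothesis, the same holds for a single budget with $\bar q:=1-e^{-q}$. □

*Proof.* For the first claim, use the sensors $U\times\Sigma$, with groups $\{u\}\times\Sigma$ of quota one. Draw $\rho$ uniformly, and draw $\omega\in\{0,1\}^\Gamma$ with independent entries of mean $q$. Let $k_{(u,\sigma)}$ equal $\omega(\pi_{u\rho}(\sigma))$ if $u$ is adjacent to $\rho$, and zero otherwise.

A satisfying labeling gives $k(S)=h$ with probability $q$. For a $\beta$-feasible $X$, the quotas imply $\|n_\rho\|_1\le\beta h$ for every $\rho$. Given $\rho$, the load $k(X)$ thus has mean at most $\beta qh$ and standard deviation at most $\|n_\rho\|_2$. Lemma 6 with small $\zeta$ gives the no case.

For the second claim, take an SSE instance with small $\zeta$. We may assume $\alpha\le2\zeta$, since otherwise a random set shows that there are no large no instances. By repeating all edges, we may also assume $h\ge1/\eta$.

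The sensors are the vertices, and the budget is $\alpha n$. Draw $r:=\lfloor q/\alpha\rfloor$ independent uniform vertices $\rho_1,\dots,\rho_r$, and let $k_\ell:=\sum_je(\{\rho_j\},\{\ell\})$. Then

$$k(X)=h\sum_{j=1}^rf_X(\rho_j),\qquad f_X(\rho):=e(\{\rho\},X)/h\in[0,1].$$

In a yes instance, Markov's inequality shows that $f_S\ge1-\sqrt\zeta$ on at least $(1-\sqrt\zeta)\alpha n$ vertices. One of these is drawn with probability at least $1-e^{-(1-\sqrt\zeta)\alpha r}$, which tends to $1-e^{-q}$ as $\zeta\to0$.

In a no instance, let $|X|\le\beta\alpha n$ and $Y:=\{\rho:f_X(\rho)>\sqrt\zeta\}$. Since $\mathrm E[f_X]\le\beta\alpha$, we have $|Y|\le\beta\alpha n/\sqrt\zeta$. Any two sets $X',Y'$ of size at most $\alpha n/2$ lie in a common set of size $\alpha n$, so $e(X',Y')\le\zeta h\alpha n$. Cutting $X$ into $O(\beta)$ such pieces and $Y$ into $O(\beta/\sqrt\zeta)$ such pieces gives $e(X,Y)=O(\beta^2\sqrt\zeta)\,h\alpha n$. Hence

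$$\mathrm E[f_X^2]\le\sqrt\zeta\,\beta\alpha+\frac{e(X,Y)}{hn}=O(\beta^2\sqrt\zeta)\,\alpha.$$

Thus $k(X)/h$ has mean at most $\beta q$ and variance $O(\beta^2\sqrt\zeta)$. For small $\zeta$, this gives the no case. ∎

*Proof of Theorem 3(b)–(d).* We treat both values of $\bar q$ together. Let $m:=\lceil\beta qh\rceil\le(\beta q+\eta)h$ and $p\in(0,1)$. For each value of the load vector, with probability $\nu$, create a target with $a=\nu$ and $b=\nu(1-p)^m$. Sensor $\ell$ never fires if $\theta=1$, and it is silent with probability $(1-p)^{k_\ell}$ if $\theta=0$.

Only the outcome in which all sensors are silent contributes to (1). Therefore

$$J(X)=(1-p)^m\,\mathrm E\big[(1-p)^{(k(X)-m)_+}\big],\qquad W(X)=\frac{1-(1-p)^m}2+J(\varnothing)-J(X).\tag{14}$$

Both quantities can be evaluated exactly in polynomial time.

For the first claim in (b), take $\beta=1$ and $p=\eta/h$. By (14),

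$$\frac{W^*}{ph}\ge\frac q2+\bar q(1-q)-O(\eta)\quad\text{(yes)},\qquad\frac{W^*}{ph}\le\frac q2+O(\eta)\quad\text{(no)}.$$

Let $\eta\to0$ and then $q\to0$. The ratio of the second bound to the first tends to $1/3$.

For the other claims, take $q<1/\beta$ and $p=1/(h\sqrt\eta)$, with $\sqrt\eta$ rational and small. In the no case, Bernoulli's inequality shows that every $\beta$-feasible $X$ satisfies

$$J(X)\ge(1-\sqrt\eta)\,J(\varnothing).\tag{15}$$

In the yes case, $k(S)-m\ge(1-\beta q-2\eta)h$ with probability at least $\bar q-\eta$. Hence, as $\eta\to0$,

$$J^*\le\big(1-\bar q+o(1)\big)J(\varnothing).\tag{16}$$

With $\beta=1$, (15) and (16) prove the second claim in (b).

Finally, the condition on $\beta$ in (c) or (d) allows us to choose $q<1/\beta$ with $\bar q>\epsilon+\delta$. For (d), this uses $1-e^{-1/\beta}\ge1/(\beta+1)$. In the yes case, any set satisfying (8) then has

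$$\frac{J(X)}{J(\varnothing)}\le\frac{1-\bar q+\delta+o(1)}{1-\epsilon}.$$

For small $\eta$, this is below $1-\sqrt\eta$. By (15), such a set distinguishes the two cases. ∎

## VII. Monitoring a Fleet of Vessels

In the model of [12], a sensor is a cell in space and time. It reports that a vessel is absent, present, or fishing. For a fleet, each vessel is a target, and quotas can express a limit on the number of images per satellite pass. Each $H_{v\ell}$ is then a sum of three terms, and neither algorithm needs to sample joint measurements.

The prior probability of illegal fishing is hard to know, because it results from the operator's own decisions. If false alarms and misses have equal costs, then $w_v=A_v/2$ does not depend on the prior. Algorithm 1 then needs no knowledge of the priors, and the single set that it returns satisfies Theorem 1 for all priors simultaneously.

If offenders are rare, Theorem 2 is the more informative result. With unit costs and priors below $1/2$, $J(\varnothing)$ is the expected number of offenders. The additive term in (8) is then a fraction $\delta$ of that number, however large the fleet may be.

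## VIII. Conclusions

For conditionally independent sensors shared by many binary decisions, the Bayes error admits sharp approximation guarantees. The threshold for the advantage over random guessing is $1/2$ for balanced targets and $1/3$ in general. Relative error $\epsilon$, up to an additive term $\epsilon^2J(\varnothing)$, costs a budget factor of $(1+o(1))/\epsilon$.

For a single budget, the last two lower bounds rest on the SSE hypothesis, and it would be desirable to remove it. Another open problem is to allow measurements that are coupled through a hidden trajectory.
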